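# Achieving Timed Opacity by Batching Executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed automaton is fully opaque when the runs that visit a private location and the runs that avoid it have the same set of durations. We ask whether a system that fails this test can be made opaque by executing it $k$ times in a row and releasing only the total time. When both sets of durations are non-empty, we show that a suitable $k$ exists exactly when they have the same extremes and generate the same additive semigroup from each finite extreme. An exponential $k$ then suffices, and may be needed. Deciding whether some $k$ works is PSPACE-complete, although the problem is coNEXPTIME-complete for each fixed $k$. For parametric timed automata, the existence of a valuation for which batching works is undecidable, already with one clock and arbitrarily many parameters. Our main result is that it becomes decidable, for any number of clocks and parameters, when the parametric execution times are given as finite unions of polyhedra. This covers all acyclic models.

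**Keywords:** opacity, timed automata, timing parameters, sumsets, arithmetic with divisibility

## 1 Introduction

The response time of a server can reveal which branch of its code was executed. André, Lime, Marinho and Sun [ALMS22] model this threat by a timed automaton (TA) with a private location. Let $P$ be the set of durations of the runs that visit this location, and $Q$ that of the other runs. The TA is *fully opaque* if $P=Q$. When it is not, they suggest tuning its internal delays, making it wait, or interrupting it.

**Batch opacity.** Their running example is a server that handles requests in a loop, and their experiments discuss a leak that a loop amplifies. Repetition can also remove a leak. Suppose that the server processes $k$ requests in a row and answers them all at the end. If $j$ of these executions are private, the attacker observes an element of the sumset $jP+(k-j)Q$. We call the TA *$k$-batch opaque* if this set does not depend on $j$, and *batch opaque* if this holds for some $k$. Like full opacity, this is a possibilistic guarantee: no observation excludes any pattern of secrets.

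Batching changes no guard, inserts no idle time and aborts no computation. We ask which systems it makes opaque. To our knowledge, this question has not been considered before.

**Contributions for TAs.** We characterize batch opacity by the extremes of $P$ and $Q$ and by the semigroups generated from these extremes. As a consequence, batch opacity is PSPACE-complete, whereas full opacity is coNEXPTIME-complete [DL26]. The gain comes from the freedom to choose $k$: for every fixed $k$, the problem remains coNEXPTIME-complete.

**Contributions for parametric TAs.** For a parametric TA (PTA), we ask whether some valuation is batch opaque. This is undecidable with one clock and an unbounded number of parameters. We therefore consider PTAs whose parametric execution times are given as finite unions of polyhedra. Such a description can be computed for acyclic PTAs, and whenever reachability synthesis terminates on the enriched automaton of [ALMS22].

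For a fixed $k$, the question is then one of linear arithmetic. With $k$ free, the batch opaque valuations can be those for which $p$ divides $q$, or those for which $q\ge p^2$. We prove that emptiness is nevertheless decidable. The proof reduces it to covering intervals by semigroups generated by intervals. We approximate these constraints by divisibility formulas, and show that if every approximation has a solution, then so does the exact problem.

**Summary of the contributions.**

1. A characterization of batch opacity for TAs, with an exponential bound on the batch size (Theorem 1).
2. The exact complexity for TAs, with a free or a fixed batch size (Theorem 2 and Proposition 2).
3. Undecidability of the emptiness problem for one-clock PTAs (Theorem 3).
4. Its decidability for PTAs given with polyhedral execution times, over rational or integer valuations (Theorem 4).

**Outline.** Section 2 discusses earlier work, Section 3 fixes notation and Section 4 states the problems. Section 5 treats TAs and Section 6 treats PTAs. Section 7 gives the arithmetic procedure behind Theorem 4, and Section 8 lists open questions.

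## 2 Related works

**Opacity and timed automata.** In [Cas09], Cassez proves opacity undecidable for an attacker who observes timed actions. The execution-time attacker of [ALMS22] restores decidability, and Dépernet and Lefaucheux [DL26] show that full opacity is coNEXPTIME-complete.

The existence of a fully opaque valuation is undecidable for L/U-PTAs [ALMS22]. In [AAL24], André, Arcile and Lefaucheux study one-clock PTAs with integer parameters. They prove this problem undecidable in general and decidable for one parameter. They also use arithmetic with divisibility to decide whether some valuation has at least one opaque duration. In contrast, our condition quantifies universally over durations, and we do not translate it into a single divisibility formula. All these works concern one execution.

**Mitigating information leakage.** In [ADLL24], execution-time opacity is enforced by a controller that disables actions. Batching is a classical defence against traffic analysis, going back to Chaum's mixes [Cha81]. Our contribution is to decide when it succeeds on a timed model.

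**Iterated sumsets.** In [Nat72], Nathanson describes the $k$-fold sumset of a finite set of integers for large $k$; see [GS20] for the formulation as an intersection, and [NN85] for infinite sets. Proposition 1 adapts this description to duration sets, which may be unbounded and contain open intervals. Our bound is polynomial in the size of a nondeterministic automaton for the set.

**Addition and divisibility.** Bel'tyukov [Bel76] and Lipshitz [Lip78] prove that the existential theory of addition and divisibility is decidable. It is NEXPTIME-complete [LOW15, BCP26]. We use Lipshitz's local-to-global principle, as stated in [DHMP24]. Growth properties of the definable sets are established in [Lip81] and by van den Dries and Wilkie [DW03]. Lemma 7 is a statement of the same kind, and the idea that such formulas cannot impose superlinear upper bounds comes from that line of work. We prove the simultaneous version that we need.

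## 3 Preliminaries

### 3.1 Parametric timed automata and execution times

A PTA $\mathcal A$ [AHV93] is a finite automaton equipped with clocks and parameters. Clocks start at $0$, grow at rate $1$ and may be reset on edges. Guards and invariants are conjunctions of comparisons between a clock and an affine expression in the parameters with integer coefficients, written in binary.

A *valuation* $v$ gives each parameter a non-negative rational value, and yields a TA $v(\mathcal A)$. All the properties we study are invariant under a change of time unit, so a TA may be assumed to have integer constants.

There is a private location $\ell_{priv}$, and a final location $\ell_f$ at which runs stop. A run reaching $\ell_f$ is *private* if it visits $\ell_{priv}$, and *public* otherwise. We write $P$ and $Q$ for the sets of durations of private and public runs, or $P_v$ and $Q_v$ for $v(\mathcal A)$. These are the two *DReach* sets of [ALMS22].

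A *cell* is a set $\{n\}$ or $(n,n+1)$ with $n\in\mathbb N$; its *code* is $2n$ or $2n+1$, respectively. For $N\ge2$, a set is *$N$-regular* if it is a union of cells whose codes are the lengths of the words accepted by a nondeterministic finite automaton with at most $N$ states.

**Lemma 1** (see [AD94, BDR08]). *For a TA $\mathcal A$, the sets $P$ and $Q$ are $N$-regular for a computable $N=2^{\mathrm{poly}(|\mathcal A|)}$. Membership of a half-integer given in binary is decidable in polynomial space.*

*Proof.* Take an increasing bijection of $\mathbb R$ that fixes $0$ and commutes with $t\mapsto t+1$. Applied to the timestamps of a run, it gives a run along the same edges. Hence $P$ and $Q$ are unions of cells.

Add a flag recording visits to $\ell_{priv}$, and a clock that is reset at every integer time. In the region automaton, label by a letter the moves that reach or leave an integer time, and eliminate the other moves as silent. The accepted lengths are then the codes. Finally, membership is a reachability question with one more clock. ∎

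### 3.2 Sumsets

For $X,Y\subseteq\mathbb R$, let $X+Y=\{x+y: x\in X,\ y\in Y\}$. We write $kX$ for the sum of $k$ copies of $X$, with $0X=\{0\}$. As exceptions, $b\mathbb N$ and $b\mathbb Z$ denote sets of multiples. Let $\langle X\rangle=\bigcup_{k\ge1}kX$ be the semigroup generated by $X$, and $\Gamma(X)$ the group. A sum of cells is a point or an open interval with integer endpoints.

**Lemma 2.** *Let $X$ be a non-empty union of cells.*

1. *If $X\subseteq[0,B]$, then $\Gamma(X)\cap(B^2,\infty)\subseteq\langle X\rangle$.*
2. *If $\inf X=0$ and $t\in\langle X\rangle$, then $t\in kX$ for every integer $k>t$.*

*Proof.* (1) Suppose that $X$ contains a cell $(e,e+1)$. For $n>e$, consecutive intervals $(ne,ne+n)$ overlap. They cover $(e(e+1),\infty)$, and $e(e+1)<B^2$.

Otherwise $X\subseteq\mathbb N$. The case $X=\{0\}$ is trivial, so take a positive $b\in X$. The group $\Gamma(X)/b\mathbb Z$ has at most $b$ elements. Each class therefore contains a sum of fewer than $b$ elements of $X$, which is below $B^2$. Adding multiples of $b$ gives the claim.

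(2) If $t>0$ and $(0,1)\subseteq X$, use $k$ copies of $t/k$. In the other cases $0\in X$, and $t$ is a sum of at most $t$ non-zero elements. Complete this sum with zeros. ∎

### 3.3 Linear arithmetic with divisibility

Unless stated otherwise, a *form* is an affine expression with integer coefficients. A *divisibility formula* is built with $\wedge$, $\vee$ and $\exists$ from atoms $f>0$ and $f\mid g$, where $f,g$ are forms and variables range over $\mathbb Z$. Here $f\mid g$ means that $f\ne0$ and $g\in f\mathbb Z$. Satisfiability of these formulas is decidable [Bel76, Lip78].

Every Boolean combination of linear inequalities can be written in this way. So can remainders and greatest common divisors, since for positive $b,b'$:

$$r=t\bmod b\iff 0\le r<b\ \wedge\ b\mid t-r,$$
$$g=\gcd(b,b')\iff g>0\ \wedge\ g\mid b\ \wedge\ g\mid b'\ \wedge\ \exists s\,(b\mid s\wedge b'\mid g-s).$$

Let $\Sigma$ be a conjunction of divisibilities in ordered variables $y_1\prec\dots\prec y_d$. A form is *primitive* if its coefficients, including the constant, have gcd $1$. For a primitive $\pi$, let $\mathrm{Mod}_\Sigma(\pi)$ be the least group of forms that contains $\pi$ and is closed under the following rule:

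> if $f\mid g$ occurs in $\Sigma$, $c\in\mathbb Z$ and $cf$ is in the group, then $cg$ is in the group.

The system $\Sigma$ is *increasing* if, for every primitive $\pi$ with last variable $y_l$, the only elements of $\mathrm{Mod}_\Sigma(\pi)$ involving no variable after $y_l$ are the integer multiples of $\pi$.

By [DHMP24, Theorem 4], which refines [Lip78], an increasing system that has a solution modulo every prime has a solution in $\mathbb N^d$. An integer solution is a solution modulo every prime. We use only this consequence.

**Fact 1.** *An increasing system with a solution in $\mathbb Z^d$ has a solution in $\mathbb N^d$.*

## 4 Batch opacity problems

### 4.1 Definitions

A batch consists of $k$ runs, each starting from the initial state when the previous one ends. The attacker knows the model and $k$, and measures the total duration.

**Definition 1** (batch opacity). For $k\ge1$, a TA is *$k$-batch opaque* if the sets $jP+(k-j)Q$, for $0\le j\le k$, are all equal. It is *batch opaque* if it is $k$-batch opaque for some $k$.

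For $k=1$, this is full opacity. If one of $P,Q$ is empty, the TA is batch opaque exactly when both are.

**Example 1.** Let $c\ge2$ be an integer, $P=[0,1]\cup[c-1,c]$ and $Q=[0,c]$. One clock and three locations produce these sets. A duration strictly between $1$ and $c-1$ reveals a public run. For $j<k$ we have $jP+(k-j)Q=[0,kc]$, while

$$kP=\bigcup_{i=0}^k\,[\,i(c-1),\ i(c-1)+k\,].$$

The TA is thus $k$-batch opaque exactly when $k\ge c-1$. The least batch size can therefore be exponential in the size of the model.

**Example 2.** Let $P=\{0,1,3\}$ and $Q=\{0,1,2,3\}$. The two sets have the same extremes, and both generate $\mathbb N$. Yet $3k-1\in kQ\setminus kP$ for all $k$, so no batch size works.

### 4.2 Decision problems

> **Batch opacity decision problem.**
> Input: a TA $\mathcal A$ with locations $\ell_{priv}$ and $\ell_f$.
> Problem: is $\mathcal A$ batch opaque?

> **Batch opacity emptiness problem.**
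> Input: a PTA $\mathcal A$ with locations $\ell_{priv}$ and $\ell_f$.
> Problem: is there no valuation $v$ for which $v(\mathcal A)$ is batch opaque?

In the second problem, the batch size may depend on $v$. We also consider the variant in which valuations are integer-valued.

## 5 Batch opacity for timed automata

### 5.1 Computing long sums of execution times

The period of an $N$-regular set can be superpolynomial in $N$. Its semigroup nevertheless has small generators.

**Lemma 3.** *Let $X$ be non-empty and $N$-regular, and let $m=\inf X$.*

1. *We have $m\le N$. The set $X$ is bounded exactly when it has no code in $[N,2N)$, and then $\sup X\le N$.*
2. *If $X$ is unbounded, it meets $[t-N,t]$ for every $t\ge m+1$.*
3. *$\langle X-m\rangle=\langle (X\cap[0,N^2])-m\rangle$.*

*Proof.* An accepting path of length at least $N$ contains a cycle of length at most $N$, which can be removed or repeated. This gives (1), and shows that consecutive codes differ by at most $N$. The least code is $2m$ or $2m+1$, so (2) follows.

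For (3), we may assume that $X$ is unbounded. Then $X-m$ contains a positive half-integer at most $N/2$. Its double $\beta\le N$ is an integer that belongs to the right-hand side. In the product of the automaton with a counter modulo $2\beta$, shortest paths have length below $2\beta N\le2N^2$. Hence every cell of $X$ is a cell of $X\cap[0,N^2]$ shifted by an element of $\beta\mathbb N$. ∎

**Proposition 1** (long sums). *Let $X$ be non-empty and $N$-regular, with infimum $m$ and supremum $M$. For all $k\ge6N^4$,*

$$kX=\big(km+\langle X-m\rangle\big)\cap\big(kM-\langle M-X\rangle\big),$$

*where the second set is omitted if $M=\infty$.*

*Proof.* The inclusion from left to right is immediate. For the converse, translate $X$ so that $m=0$, and let $t$ belong to the right-hand side. If $M<\infty$, we may replace $(X,t)$ by $(M-X,\,kM-t)$, and so assume $t\le kM/2$.

Put $c=N^4$. By Lemmas 2(1) and 3, every element of $\Gamma(X)$ above $c$ lies in $\langle X\rangle$. If $t\le c+N+1$, Lemma 2(2) gives $t\in kX$. Assume that $t$ is larger.

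- *Case $M=\infty$.* Lemma 3(2) gives $x\in X$ with $c+1\le t-x\le c+N+1$. Then $t-x\in\langle X\rangle$, and $t-x\in(k-1)X$ by Lemma 2(2).
- *Case $M<\infty$.* Here $0<M\le N$. Choose $x\in X$ with $x\ge3M/4$, and $j\in\mathbb N$ with $c<t-jx\le c+N$. Then $t-jx\in\langle X\rangle$. Moreover $j\le t/x\le2k/3$, so $k-j\ge2N^4>c+N$. By Lemma 2(2), $t-jx\in(k-j)X$.

In both cases $t\in kX$. ∎

### 5.2 Characterizing batch opacity

**Definition 2** (profile). The *profile* of a non-empty set $X$ with infimum $m$ and supremum $M$ is the tuple $(m,\,M,\,\langle X-m\rangle,\,\langle M-X\rangle)$. The last entry is omitted if $M=\infty$.

**Theorem 1** (characterization). *Consider a TA for which $P$ and $Q$ are non-empty and $N$-regular. The following are equivalent:*

1. *the TA is batch opaque;*
2. *$kP=kQ$ for some $k\ge1$;*
3. *$P$ and $Q$ have the same profile;*
4. *the TA is $k$-batch opaque for every $k\ge12N^4$.*

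*Proof.* The implications (4) ⇒ (1) ⇒ (2) are clear.

For (2) ⇒ (3), we show that $k$ and $kX$ determine the profile of a union of cells $X$. The extremes of $kX$ are $km$ and $kM$. Translate so that $m=0$. If $0\in kX$, then $0\in X$, so $X\subseteq kX\subseteq\langle X\rangle$ and $\langle X\rangle=\langle kX\rangle$. Otherwise $0\notin X$, so $(0,1)\subseteq X$ and $\langle X\rangle=(0,\infty)$. The same argument applies to $M-X$.

For (3) ⇒ (4), Proposition 1 gives $iP=iQ$ for all $i\ge6N^4$. One of $j$ and $k-j$ is at least $6N^4$. Hence $jP+(k-j)Q$ equals $kQ$ or $kP$, and these two sets coincide. ∎

In Example 2, the profiles differ only in their last entry.

### 5.3 Checking for batch opacity

**Theorem 2** (complexity). *The batch opacity decision problem is PSPACE-complete.*

*Proof.* By Lemmas 1 and 3(1), we can test emptiness of $P$ and $Q$ and compute their extremes in polynomial space. Suppose that both are non-empty, with the same extremes $m$ and $M$.

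By Theorem 1 and Lemma 3(3), at most four inclusions $Y\subseteq\langle Z\rangle$ remain to be checked. Here $Y$ is $(P\cap[0,N^2])-m$ or $M-P$, and $Z$ is the corresponding set for $Q$, or the other way round. Both sides are unions of cells, so it suffices to enumerate the half-integers $t\in Y$.

By Lemma 2(2), $t\in\langle Z\rangle$ exactly when $t\in(N^2+1)Z$. To test this, guess $N^2+1$ cells one at a time, check each with Lemma 1, and store only a counter and the endpoints of their sum. This takes nondeterministic polynomial space, and Savitch's theorem applies.

For hardness, we reduce from non-reachability in TAs [AD94]. Build a TA with one public and one private run of duration $0$. Add a private branch that simulates the given TA and ends one time unit after reaching its target. Then $Q=\{0\}$, and $P$ has the same profile exactly when the target is unreachable. ∎

**Proposition 2** (fixed batch size). *For every fixed $k\ge1$, deciding $k$-batch opacity of a TA is coNEXPTIME-complete.*

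*Proof.* Full opacity is coNEXPTIME-complete [DL26, Theorem 1]. Each set $jP+(k-j)Q$ is the duration set of a chain of $k$ copies of the TA, restricted to private or public runs. So $k$ tests of full opacity give the upper bound.

For hardness, let $\kappa=k+1$. Multiply the constants of a given TA by $2\kappa$, and add a clock that ticks at the multiples of $2\kappa$. If a run ends on a tick, let it wait $\kappa$ more time units; otherwise, let it wait for the next tick. Then let it wait one more unit. A run whose duration was in the cell of code $n$ now lasts $1+\kappa(n+1)$. Finally, add a public and a private run of duration $0$, and call the new sets $P'$ and $Q'$.

If $P=Q$, then $P'=Q'$ and the new TA is $k$-batch opaque. Conversely, the elements of $kP'$ congruent to $1$ modulo $\kappa$ are exactly the non-zero elements of $P'$, and likewise for $Q'$. Hence $kP'=kQ'$ implies $P=Q$. ∎

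### 5.4 A weaker secret

One may wish to hide only whether *some* run of the batch is private. Let $\mathcal A^k$ be the chain of $k$ copies of $\mathcal A$, in which a run is private if it is private in at least one copy. With $D=P\cup Q$, the TA $\mathcal A^k$ is fully opaque exactly when $P+(k-1)D=kQ$.

**Proposition 3.** *Assume that $P$ and $Q$ are non-empty. Then $\mathcal A^k$ is fully opaque for some $k$ if and only if:*

1. *$D$ and $Q$ have the same profile; and*
2. *$\inf P=\inf D$, and this value belongs to $P$ if it belongs to $D$; the same holds for the supremum if $D$ is bounded.*

*Proof.* The union of $P+(k-1)D$ and $kQ$ is $kD$, so full opacity means that both sets equal $kD$. Condition (1) follows as in Theorem 1, and condition (2) by comparing extremes.

Conversely, take $k$ large. Proposition 1 and (1) give $kQ=kD$. Translate so that $\inf D=0$, and let $t\in kD$. If $M=\sup D$ is finite, we may assume $M>0$ and, by reflection, $t\le kM/2$.

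Take $p=0$ if $0\in D$, and any $p\in(0,\min(1,t))$ otherwise. Then $p\in P$ by (2), and $t-p\in\langle D\rangle$. In the bounded case, $(k-1)M-(t-p)$ exceeds $M^2$ and belongs to $\Gamma(D)=\Gamma(M-D)$, so it belongs to $\langle M-D\rangle$. Proposition 1 now gives $t-p\in(k-1)D$. ∎

The algorithm of Theorem 2 therefore decides this variant in polynomial space as well.

## 6 The theory of parametric batch opacity

### 6.1 Undecidability in general

The following reduction, like the one for full opacity in [AAL24], rests on Hilbert's tenth problem. It uses the classical encoding of bounded squaring by divisibilities (see [Lip81]).

**Theorem 3** (undecidability). *Batch opacity emptiness is undecidable for one-clock PTAs with arbitrarily many parameters, over rational or integer valuations.*

*Proof.* Solvability over $\mathbb N$ of systems of linear equations and equations $z_j=u_j^2$ is undecidable [Mat70].

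*Removing the squares.* Let $\sigma=1+\sum_j(u_j+z_j)$. Introduce unknowns $b,y\ge1$ and require

$$\sigma\mid b,\qquad \sigma+1\mid b,\qquad b\mid y,\qquad b+1\mid y,\qquad y\le b(b+1).$$

These conditions can always be met, and they force $b\ge\sigma(\sigma+1)$ and $y=b^2+b$. Then $b-u_j>\sigma^2>|u_j^2-z_j|$, and $y-b-z_j\equiv u_j^2-z_j$ modulo $b-u_j$. So $z_j=u_j^2$ can be replaced by $b-u_j\mid y-b-z_j$.

We obtain a system in unknowns $p_1,\dots,p_n$, which include $b$ and $y$. It consists of linear constraints $\theta$, divisibilities $f_i\mid g_i$ for $1\le i\le s$, and the single inequality $y\le b(b+1)$. We include in $\theta$ the valid conditions $f_i\ge1$, $g_i\ge0$ and $b,y\ge1$.

*Encoding the system as an inclusion.* Let the $p_j$ be non-negative rationals satisfying $\theta$. Put $W=2+\sum_jp_j+\sum_ig_i$, and $o_i=iW+i/(s+2)$ for $1\le i\le s+1$. Define

$$R=\mathbb N\ \cup\ \bigcup_{i\le s}(o_i+f_i\mathbb N)\ \cup\bigcup_{e\in\{b,b+1\}}\big(o_{s+1}+(0,e)+e\mathbb N\big),$$
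$$T=\{p_1,\dots,p_n\}\ \cup\ \{o_i+g_i: i\le s\}\ \cup\ \big(o_{s+1}+(0,y)\big).$$

We claim that $T\subseteq R$ exactly when the $p_j$ form an integer solution. Since $p_j<o_1$, we have $p_j\in R$ exactly when $p_j\in\mathbb N$. Assume this for all $j$. The $o_i$ then have distinct non-zero fractional parts. As $o_i+g_i<o_{s+1}$, this point is in $R$ exactly when $f_i\mid g_i$. Finally, for $t>0$, the point $o_{s+1}+t$ is outside $R$ exactly when $t$ is a common multiple of $b$ and $b+1$. So the last part of $T$ is contained in $R$ exactly when $y\le b(b+1)$.

*Building the PTA.* Let $a=(s+3)W$, so that $T\subseteq[0,a)$. When $\theta$ holds, the PTA will have

$$Q_v=\{0\}\cup(a+R)\cup[2a,\infty),\qquad P_v=Q_v\cup(a+T).$$

Each part of these unions is produced by a path with at most one self-loop, using a single clock that is reset on every edge. Multiplying all durations by $s+2$ makes the coefficients integers. The public run of duration $0$ is unconditional. All other branches first test $\theta$ while the clock is $0$.

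If $\theta$ fails, then $P_v=\emptyset\ne Q_v$. If it holds, both sets contain $0$ and are closed under addition, so $kP_v=P_v$ and $kQ_v=Q_v$. Batch opacity is then equivalent to $P_v=Q_v$, that is, to $T\subseteq R$. ∎

**Remark 1.** If $P$ has at most one element, batch opacity and full opacity coincide. This is the case in the reduction of [ALMS22] for L/U-PTAs, so batch opacity emptiness over rational valuations is undecidable for that class too.

### 6.2 A decidable subclass

**Definition 3.** A *polyhedral description* of a PTA consists of two finite unions $\mathcal P,\mathcal Q$ of rational convex polyhedra, with strict inequalities allowed, such that for every valuation $v$,

$$P_v=\{d:(v,d)\in\mathcal P\},\qquad Q_v=\{d:(v,d)\in\mathcal Q\}.$$

For an acyclic PTA, we obtain such a description by eliminating the delays along each of its finitely many paths. More generally, consider the enriched PTA of [ALMS22], which has a flag for $\ell_{priv}$ and a parameter for the total time. Reachability synthesis returns a polyhedral description whenever it terminates for both values of the flag; see also [AAL24, Proposition 1].

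**Theorem 4** (decidability). *Batch opacity emptiness is decidable, over rational or integer valuations, for PTAs given with a polyhedral description. In particular, it is decidable for acyclic PTAs. Given finitely many such PTAs with shared parameters, it is also decidable whether one valuation makes them all batch opaque.*

The set of batch opaque valuations need not be polyhedral.

**Example 3.** Let $p,q$ be positive integers. The following sets come from acyclic one-clock PTAs.

1. Let $Q=\{0,p\}\cup[2q+1,\infty)$ and $P=Q\cup\{q\}$. By Theorem 1, batch opacity holds exactly when $p\mid q$.
2. Let $Q=\{0\}\cup[p,p+1]\cup[q+p,\infty)$ and $P=Q\cup[q,\infty)$. Batch opacity holds exactly when $[q,q+p)\subseteq\langle[p,p+1]\rangle$. This semigroup is stable under adding $p$, and its last gap is $(p^2-1,p^2)$. The condition is therefore $q\ge p^2$.

**Remark 2.** In Example 3(1), $p$ and $q$ may be replaced by the absolute values of arbitrary forms. Linear conditions can be tested as in Theorem 3. Conjunctions of divisibilities and linear constraints are NEXPTIME-hard [BCP26]. Hence, over integer valuations, the last problem of Theorem 4 is NEXPTIME-hard, already for acyclic one-clock PTAs.

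We now reduce Theorem 4 to an arithmetic problem. A *block* is a point $\{f\}$ or an open interval $(f,f')$, where $f,f'$ are forms in integer variables $\mathbf x$.

**Definition 4** (covering system). A *covering system* consists of a Boolean combination $\theta(\mathbf x)$ of linear inequalities and finitely many constraints

$$J\subseteq\langle\{0\}\cup G_1\cup\dots\cup G_r\rangle,\tag{1}$$

where $r\ge1$ and $J,G_1,\dots,G_r$ are blocks. Writing $b_i=\inf G_i$, we require $\theta$ to imply that $1\le b_1\le\dots\le b_r$, and that all these blocks are non-empty and of length at most $4b_1$.

**Lemma 4.** *From polyhedral descriptions of finitely many PTAs, one can compute finitely many covering systems such that some valuation makes all the PTAs batch opaque exactly when one of the systems has a solution.*

*Proof.* Write $v=(x_1,\dots,x_n)/x_0$ with integers $x_i\ge0$ and $x_0\ge1$. For integer valuations, require $x_0=1$.

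Clear denominators in the descriptions, and let $L$ be a positive common multiple of the non-zero coefficients of $d$. Multiply all durations by $Lx_0$, which preserves equality of profiles. Each inequality now compares either $d$ or $0$ with a form in $\mathbf x$.

Split into cases according to the order, with ties, of these forms and $0$. In each case, every $P_v$ and $Q_v$ is the union of a fixed list of non-empty blocks and possibly an open half-line. The case determines which sets are empty and whether their extremes agree. Discard the cases in which this already rules out batch opacity.

By Theorem 1, there remain finitely many inclusions $Y\subseteq\langle Z\rangle$, where $Y$ and $Z$ are given by such lists and have infimum $0$. If $Z=\{0\}$, then $\langle Z\rangle=\{0\}$. If the list for $Z$ has an open interval starting at $0$, then $\langle Z\rangle=Z\cup(0,\infty)$. In both situations, the case determines the inclusion. Otherwise $Z=\{0\}\cup G_1\cup\dots\cup G_r$, with left endpoints $1\le b_1\le\dots\le b_r$.

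It remains to bound the lengths. In $Y$ and $Z$, replace each interval $(f,f')$ of length greater than $4b_1$, possibly infinite, by $(f,f+4b_1)$. This needs one more finite case split.

Let $\beta=b_1$ if $G_1$ is a point, and $\beta=2b_1+1$ otherwise. The shortened $G_1$ still generates $\beta$, and $\beta<4b_1$. Therefore $(f,f')\subseteq(f,f+4b_1)+\beta\mathbb N$, and shortening changes neither $\langle Z\rangle$ nor the truth of the inclusion. Each block of $Y$ now gives a constraint (1). ∎

The same reduction applies to the variant of Section 5.4, since the case split determines condition (2) of Proposition 3.

## 7 Solving covering systems

Our procedure has three ingredients.

1. We relax a covering system into divisibility formulas $\Phi_1,\Phi_2,\dots$, by replacing a semigroup with the group it generates at points that are *linearly* far from its origin.
2. By Lemma 2(1), this replacement is exact at points that are *quadratically* far.
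3. We show that a divisibility formula allowing arbitrarily large linear distances also allows quadratic ones.

### 7.1 Relaxing the constraints

Fix a constraint (1) and a vector $\mathbf x$ satisfying $\theta$. For $0\le i\le r$, let $S_i$ and $\Gamma_i$ be the semigroup and the group generated by $\{0\}\cup G_1\cup\dots\cup G_i$. Thus $S_0=\Gamma_0=\{0\}$, and the constraint reads $J\subseteq S_r$. For $i\ge1$ the generators lie in $[0,5b_i]$, so Lemma 2(1) gives

$$\Gamma_i\cap(25b_i^2,\infty)\subseteq S_i.\tag{2}$$

A *node of height $i$* is a tuple $\nu=(n_{i+1},\dots,n_r)$ of natural numbers. It records how many times each of the last $r-i$ generators is used. Define

$$I_\nu=\sum_{j>i}n_jG_j,\qquad w_\nu=\sup J-\sum_{j>i}n_jb_j,\qquad B_\nu=I_\nu+\Gamma_i.$$

We also write $|\nu|=\sum_jn_j$ and, when $i\ge1$, $b_\nu=b_i$. Note that $w_\nu$ is a form.

The nodes form a tree whose root is the empty tuple, of height $r$. For $i\ge1$, the children of $\nu$ are the tuples $(n,\nu)$ with $n\in\mathbb N$. They satisfy

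$$w_{(n,\nu)}=w_\nu-nb_\nu,\qquad B_{(n,\nu)}\subseteq B_\nu.\tag{3}$$

**Lemma 5** (definability). *For a finite set $F$ of nodes, one can compute a divisibility formula that is equivalent, under $\theta$, to $J\subseteq\bigcup_{\nu\in F}B_\nu$.*

*Proof.* The condition is false if $F$ is empty. Otherwise, let $h$ be the largest height in $F$. If one of $G_1,\dots,G_h$ is an open interval, then $\Gamma_h=\mathbb R$ and the condition is true.

In the remaining case, both sides are unions of integer points and open unit intervals, so it suffices to test half-integers. Put $g_0=0$ and $g_i=2\gcd(b_1,\dots,b_i)$ for $1\le i\le h$. After doubling, we must decide whether an interval of integers is covered by $U_0\cup\dots\cup U_h$. Here each $U_i$ is a union of a fixed number $s_i$ of sets $[f,f']+g_i\mathbb Z$, where $f,f'$ are forms.

Let $\mathrm{next}_i(t)$ be the least integer at least $t$ outside $U_i\cup\dots\cup U_h$, or $\infty$ if there is none. We have $\mathrm{next}_{h+1}(t)=t$. To compute $\mathrm{next}_i(t)$, repeat the following round.

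- Replace $t$ by $\mathrm{next}_{i+1}(t)$. If $t=\infty$ or $t\notin U_i$, return $t$.
- Otherwise, select a set $[f,f']+g_i\mathbb Z$ of $U_i$ containing $t$. Move $t$ just past the right end of a translate of $[f,f']$ containing it.

For $i\ge1$, the membership test is $(t-f)\bmod g_i\le f'-f$, and the new value is $t-((t-f)\bmod g_i)+f'-f+1$.

Every integer skipped lies in $U_i\cup\dots\cup U_h$. For $i=0$, no set can be selected twice. For $i\ge1$, if a set is selected twice, then $t$ has advanced by at least $g_i$ between the two moves. The union is $g_i$-periodic, because $g_j$ divides $g_i$ for $j\ge i$. It is therefore all of $\mathbb Z$, and we may return $\infty$.

Thus $s_i+1$ rounds suffice, whatever $\mathbf x$ is. Unrolling gives a loop-free program that uses addition, subtraction, comparisons, remainders and gcds. By Section 3.3, its result is defined by a divisibility formula. The interval is covered exactly when $\mathrm{next}_0$ sends its left end beyond its right end. ∎

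For an integer $C\ge1$, let $F_C(\mathbf x)$ be the set of nodes $\nu$ such that:

- all entries of $\nu$ are at most $C$;
- $w_\nu\ge0$; and
- either $\nu$ has height $0$, or $w_\nu>Cb_\nu$.

Let $\Phi_C$ state that $\theta$ holds and that, for every constraint of the system,

$$J\subseteq\bigcup_{\nu\in F_C(\mathbf x)}B_\nu.$$

The set $F_C(\mathbf x)$ has finitely many possible values, and linear inequalities determine which one occurs. By Lemma 5, $\Phi_C$ is a computable divisibility formula.

**Lemma 6** (relaxation). *A solution of the covering system satisfies every $\Phi_C$.*

*Proof.* Let $t\in J$. Then $t\in I_\lambda$ for some node $\lambda$ of height $0$. We have $w_\lambda\ge0$, so $w_\nu\ge0$ for every ancestor $\nu$ of $\lambda$.

Walk from the root towards $\lambda$, and stop at the first node $\nu$ that has height $0$ or satisfies $w_\nu>Cb_\nu$. Each step taken, from $\mu$ to $(n,\mu)$, satisfies $nb_\mu\le w_\mu\le Cb_\mu$, so $n\le C$. Hence $\nu\in F_C(\mathbf x)$, and $t\in B_\lambda\subseteq B_\nu$. ∎

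### 7.2 The algorithm

For a given $\mathbf x$, a constraint (1) can be checked directly, because only finitely many nodes $\lambda$ of height $0$ have $w_\lambda\ge0$.

> **Algorithm 1.** Input: a covering system.
>
> For $C=1,2,\dots$:
> 1. if some $\mathbf x$ with entries in $[-C,C]$ solves the system, return it;
> 2. if $\Phi_C$ is unsatisfiable, return "no solution".

By Lemma 6, any answer is correct. The difficulty is termination: every $\Phi_C$ might be satisfiable, each by a different vector.

### 7.3 Stretching solutions

**Lemma 7** (stretching). *Let $\varphi$ be a divisibility formula, and let $(w_1,b_1),\dots,(w_s,b_s)$ be pairs of forms. Suppose that $\varphi$ has a sequence of solutions along which $b_j\ge1$ and $w_j/b_j\to+\infty$ for every $j$. Then, for every integer $K\ge1$, it has a solution with $w_j\ge Kb_j^2$ for every $j$.*

*Proof.* We may assume $s\ge1$. Treat the quantified variables as free, and pass to a subsequence that satisfies one disjunct. Then $\varphi$ is a conjunction of atoms in variables $x_1,\dots,x_n$. By a diagonal argument, we may also assume that every rational affine form has an eventually constant sign along the sequence.

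*Step 1: orders of magnitude.* Let $V$ be the space of rational affine forms, modulo those that are eventually zero. It is finite-dimensional, and totally ordered by eventual sign. For $g\ne0$, the sets

$$\{f\in V:\ |f|\le c|g|\text{ for some }c\in\mathbb N\}$$

are subspaces, and they form a chain $V_0\subsetneq\dots\subsetneq V_e=V$. The *level* of $f$ is the least $i$ with $f\in V_i$.

We have $V_0=\mathbb Q\cdot1$. Indeed, an integer form that is non-zero in $V$ satisfies $|f|\ge1$. A bounded integer form takes some value infinitely often, and so equals that constant in $V$.

*Step 2: adapted coordinates.* Let $E$ consist of the $w_j$ and of the forms $f$ for which $f>0$ is an atom. All of them are positive in $V$.

Fix $i\ge1$. A non-trivial non-negative combination of elements of $E\setminus V_{i-1}$ dominates a positive multiple of one of them, so it is not in $V_{i-1}$. By Gordan's theorem of the alternative, some linear map $V\to\mathbb Q$ vanishes on $V_{i-1}$ and is positive on $E\setminus V_{i-1}$. This positivity is an open condition. We can therefore choose $\dim(V_i/V_{i-1})$ such maps whose restrictions form a basis of the dual of $V_i/V_{i-1}$.

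List all these maps, by increasing $i$, as $u_1,\dots,u_d$. Scale them by positive integers so that they take integer values on $x_1,\dots,x_n$. Put $d_i=\dim V_i-1$, so that $d=d_e$.

Choose a term $\mathbf x^*$ of the sequence at which every eventually zero form vanishes and every $w_j$ is positive. This is possible because the eventually zero forms make up a finite-dimensional space. For $\mathbf y\in\mathbb Z^d$, define

$$\mathbf x(\mathbf y)=\mathbf x^*+\sum_{k=1}^dy_k\,\big(u_k(x_1),\dots,u_k(x_n)\big).$$

Since $u_k(1)=0$, substituting this vector in a form $f$ gives

$$\hat f(\mathbf y)=f(\mathbf x^*)+\sum_ku_k(f)\,y_k.$$

If $f\in V_i$, then $\hat f$ involves only $y_1,\dots,y_{d_i}$. If $f$ has level $i\ge1$, then $\hat f$ involves some $y_k$ with $k>d_{i-1}$. So $f\mapsto\hat f$ is injective and, by dimension, is an isomorphism from $V$ onto the rational affine forms in $\mathbf y$. The last variable of $\hat f$ determines the level of $f$.

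For $f\in E$, the form $\hat f$ has non-negative coefficients and a positive constant. Hence all the inequalities of $\varphi$ hold at $\mathbf x(\mathbf y)$ whenever $\mathbf y\in\mathbb N^d$.

*Step 3: the divisibilities become increasing.* Let $\Sigma$ consist of the constraints $\hat f\mid\hat g$, for the atoms $f\mid g$ of $\varphi$. It has the solution $\mathbf y=\mathbf 0$.

Let $\pi=\hat f_0$ be primitive. Consider the integer forms $\hat g$ such that, along the sequence, $g$ is eventually an integer multiple of $f_0$. They form a group containing $\pi$. This group is closed under the rule of Section 3.3, because the sequence satisfies every atom. It therefore contains $\mathrm{Mod}_\Sigma(\pi)$.

Suppose that $\hat g\in\mathrm{Mod}_\Sigma(\pi)$ has no variable after the last variable of $\pi$. Then the level of $g$ is at most that of $f_0$, so the integer $g/f_0$ is bounded. It takes some value $c$ infinitely often. Thus $g=cf_0$ in $V$, and $\hat g=c\pi$. This proves that $\Sigma$ is increasing.

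*Step 4: forcing fast growth.* Let $H\ge1$ be an integer bounding the absolute values of the coefficients and constants of all $\hat b_j$. Put

$$h_k=KH\,(1+y_1+\dots+y_{k-1}).$$

Take new variables $z_1,\dots,z_d$, and let

$$\Sigma'=\Sigma\ \wedge\ \bigwedge_{k=1}^d\big(h_k\mid z_k+1\ \wedge\ h_k+1\mid z_k+1\big).$$

We claim that $\Sigma'$ is increasing for the order $z_1\prec y_1\prec\dots\prec z_d\prec y_d$. Let $\pi$ be primitive and non-constant.

If $\pi$ involves some $z_k$, then $\mathrm{Mod}_{\Sigma'}(\pi)=\mathbb Z\pi$, because every divisor is a non-zero form in $\mathbf y$ alone.

Otherwise, let $y_l$ be the last variable of $\pi$. Since $\Sigma$ is increasing, $\mathrm{Mod}_\Sigma(\pi)$ contains no non-zero multiple of $h_k$ or $h_k+1$ with $k\le l$. Therefore the group

$$\mathrm{Mod}_\Sigma(\pi)+\sum_{k>l}\mathbb Z\,(z_k+1)$$

is closed under the rule for $\Sigma'$, and contains $\mathrm{Mod}_{\Sigma'}(\pi)$. Its elements with no variable after $y_l$ belong to $\mathrm{Mod}_\Sigma(\pi)$, and hence to $\mathbb Z\pi$. This proves the claim.

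The system $\Sigma'$ has the integer solution $y_k=0$, $z_k=-1$. Substitute $y_k=y_k'+z_k$, with $y_k'$ taking the place of $y_k$ in the order. This change of variables is invertible over $\mathbb Z$ and preserves the position of the last variable of every form, so the system remains increasing.

By Fact 1, it has a solution with all $y_k'$ and $z_k$ in $\mathbb N$. In this solution, $\mathbf y\in\mathbb N^d$, and $z_k+1$ is a positive multiple of $h_k(h_k+1)$. Hence $y_k\ge z_k\ge h_k^2$ for all $k$.

*Step 5: conclusion.* By Steps 2 and 4, $\mathbf x(\mathbf y)$ satisfies $\varphi$. Fix $j$. Since $w_j/b_j\to\infty$, the level $i$ of $w_j$ exceeds that of $b_j$. With $k=d_i$, the form $\hat b_j$ involves only $y_1,\dots,y_{k-1}$, so $h_k\ge K|\hat b_j(\mathbf y)|$. Moreover $u_k(w_j)\ge1$. Therefore

$$\hat w_j(\mathbf y)\ \ge\ y_k\ \ge\ h_k^2\ \ge\ K\,\hat b_j(\mathbf y)^2.\qquad∎$$

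### 7.4 Correctness

**Proposition 4** (completeness of the relaxations). *If every $\Phi_C$ is satisfiable, then the covering system has a solution.*

*Proof.* Choose a solution $\mathbf x^C$ of each $\Phi_C$. There are countably many nodes over all the constraints. We can therefore restrict $C$ to an infinite set along which every ratio $w_\nu/b_\nu$ converges in $[-\infty,+\infty]$.

Call a node of positive height *far* if this limit is $+\infty$, and *near* otherwise. For each near node $\nu$, fix $c_\nu\in\mathbb N$ such that $w_\nu\le c_\nu b_\nu$ along the whole subsequence.

For each constraint, grow a tree from the root by giving every near node $\nu$ the children $(n,\nu)$ with $n\le c_\nu$. This tree is finitely branching and has depth at most $r$, so it is finite. Let $\Lambda$ be its set of leaves. Each leaf is far or has height $0$.

We first show that, once $C$ exceeds all the $c_\nu$ used in these trees, $\mathbf x^C$ satisfies

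$$J\subseteq\bigcup_{\nu\in\Lambda}B_\nu.\tag{4}$$

Let $\mu\in F_C(\mathbf x^C)$, and walk from the root towards $\mu$. Suppose that the current node $\nu$ is an inner node of the finite tree. It has positive height and $w_\nu\le Cb_\nu$, so $\nu\ne\mu$. The next node $(n,\nu)$ satisfies $w_{(n,\nu)}\ge w_\mu\ge0$. Hence $n\le c_\nu$, and this node is in the finite tree too. The walk thus meets a leaf $\nu$, and $B_\mu\subseteq B_\nu$ by (3). So (4) follows from $\Phi_C$.

By Lemma 5, the conjunction of $\theta$ and of the conditions (4) for all constraints is a single divisibility formula, which does not depend on $C$. Apply Lemma 7 to this formula and to the pairs $(w_\nu,b_\nu)$ of all far leaves, with $K\ge30+4|\nu|$ for every leaf $\nu$. We obtain a vector $\mathbf x$ that satisfies $\theta$, all the conditions (4), and $w_\nu\ge Kb_\nu^2$ for every far leaf.

We show that $\mathbf x$ satisfies each constraint (1). Let $t\in J$. By (4), we can write $t=a+\gamma$ with $a\in I_\nu$ and $\gamma\in\Gamma_i$, for a leaf $\nu$ of height $i$.

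If $i=0$, then $t=a\in S_r$. Otherwise $\nu$ is far. The lengths of $J$ and $I_\nu$ are at most $4b_1$ and $4|\nu|b_1$, so

$$\gamma=t-a\ \ge\ w_\nu-4(1+|\nu|)\,b_1\ \ge\ 26\,b_i^2.$$

By (2), $\gamma\in S_i$, and hence $t\in S_r$. ∎

*Proof of Theorem 4.* If a covering system has a solution, Algorithm 1 finds one, since by Lemma 6 it never stops at step 2. If it has none, some $\Phi_C$ is unsatisfiable by Proposition 4, and the algorithm stops there. Covering systems are thus decidable, and Lemma 4 concludes. ∎

When a valuation exists, the algorithm returns one, and Theorem 1 gives a batch size for it.

## 8 Conclusion

We determined which timed automata become opaque when executed in batches, and showed that this can be checked in polynomial space. With parameters, the existence of a suitable valuation is undecidable for one-clock models, and decidable for models given with polyhedral execution times.

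**Theory.** The termination proof of Algorithm 1 uses compactness and gives no complexity bound. The exact complexity for a single acyclic PTA is open. We also do not know whether one can decide that *every* valuation of an acyclic PTA is batch opaque.

**Applications.** We have not implemented these procedures. It would be useful to compute the least batch sizes for the benchmarks of [ALMS22], and to study batching when durations follow probability distributions, since equal supports do not prevent statistical inference.

## References

- **[AAL24]** É. André, J. Arcile, E. Lefaucheux. Execution-time opacity problems in one-clock parametric timed automata. FSTTCS 2024. arXiv:2410.01659.
- **[AD94]** R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
- **[ADLL24]** É. André, M. Duflot, L. Laversa, E. Lefaucheux. Execution-time opacity control for timed automata. arXiv:2409.10336, 2024.
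- **[AHV93]** R. Alur, T. A. Henzinger, M. Y. Vardi. Parametric real-time reasoning. STOC 1993.
- **[ALMS22]** É. André, D. Lime, D. Marinho, J. Sun. Guaranteeing timed opacity using parametric timed model checking. *ACM TOSEM* 31, 2022. arXiv:2206.05438.
- **[BCP26]** I. Barros, M. Cadilhac, G. A. Pérez. NEXP-completeness of existential Presburger arithmetic with divisibility. arXiv:2606.14167, 2026.
- **[BDR08]** V. Bruyère, E. Dall'Olio, J.-F. Raskin. Durations and parametric model-checking in timed automata. *ACM TOCL* 9, 2008.
- **[Bel76]** A. P. Bel'tyukov. Decidability of the universal theory of natural numbers with addition and divisibility. *Zapiski Nauchnykh Seminarov LOMI* 60, 1976.
- **[Cas09]** F. Cassez. The dark side of timed opacity. ISA 2009.
- **[Cha81]** D. Chaum. Untraceable electronic mail, return addresses, and digital pseudonyms. *Communications of the ACM* 24, 1981.
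- **[DHMP24]** R. Défossez, C. Haase, A. Mansutti, G. A. Pérez. Integer programming with GCD constraints. SODA 2024. arXiv:2308.13609.
- **[DL26]** S. Dépernet, E. Lefaucheux. Execution-time opacity in (controllable) timed automata is hard. arXiv:2610.15478, 2026.
- **[DW03]** L. van den Dries, A. J. Wilkie. The laws of integer divisibility, and solution sets of linear divisibility conditions. *Journal of Symbolic Logic* 68, 2003.
- **[GS20]** A. Granville, G. Shakan. The Frobenius postage stamp problem, and beyond. *Acta Mathematica Hungarica* 161, 2020.
- **[Lip78]** L. Lipshitz. The Diophantine problem for addition and divisibility. *Transactions of the AMS* 235, 1978.
- **[Lip81]** L. Lipshitz. Some remarks on the Diophantine problem for addition and divisibility. *Bulletin de la Société Mathématique de Belgique, Série B* 33, 1981.
- **[LOW15]** A. Lechner, J. Ouaknine, J. Worrell. On the complexity of linear arithmetic with divisibility. LICS 2015.
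- **[Mat70]** Yu. Matiyasevich. Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR* 191, 1970.
- **[Nat72]** M. B. Nathanson. Sums of finite sets of integers. *American Mathematical Monthly* 79, 1972.
- **[NN85]** J. C. M. Nash, M. B. Nathanson. Cofinite subsets of asymptotic bases for the positive integers. *Journal of Number Theory* 20, 1985.
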